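\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\LA}{\mathrm{LA}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\cqfd}{\hfill$\Box$\medskip}

\title{The loose filters for TCSPs: NP-completeness of loose path-consistency, and equivalence of loose arc-consistency with mean-payoff games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loose path-consistency (Schwalb and Dechter) and loose binarized-domains arc-consistency (Isli) filter a Temporal Constraint Satisfaction Problem (TCSP) without ever splitting an interval, so the network stays small and each step is cheap. We determine the complexity of running these filters to their fixpoints, for TCSPs with bounded domains, closed intervals and integer endpoints written in binary.

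Deciding whether a TCSP survives loose path-consistency is NP-complete. This holds with convex domains and two intervals per constraint, and for disjunctive scheduling with minimal and maximal time lags. Unless $\mathrm{P}=\mathrm{NP}$, no sound polynomial-time filter detects all the inconsistencies that loose path-consistency detects. Computing the fixpoint remains NP-hard for five variables with an unrestricted number of intervals, where the TCSP itself can be solved in polynomial time.

In contrast, computing the fixpoint of loose arc-consistency is polynomial-time equivalent to solving mean-payoff games, and is strongly polynomial when the domains are convex. Plain propagation does not achieve this in general: on a family of five-variable networks, both filters need exponentially many steps in every order.
\end{abstract}

\section{Introduction}\label{intro}
A Temporal Constraint Satisfaction Problem, or TCSP \cite{DMP}, restricts differences of time points to unions of intervals. Its consistency problem is NP-hard, and solvers combine search with a local consistency filter. The classical filter, path-consistency, can break a constraint into exponentially many intervals. Two filters avoid this fragmentation by moving the ends of intervals and never cutting them:
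\begin{enumerate}
\item loose path-consistency, due to Schwalb and Dechter \cite{SD}, which revises all constraints; and
\item loose arc-consistency, due to Isli \cite{Isli}, which revises only the binarized domains, that is, the constraints between the origin and the other variables.
\end{enumerate}
In \cite{Isli} these operations are iterated until nothing changes, and the corresponding algorithms are named lPC-2 and lbdAC-3. We call the stable network the \emph{closure}. It has polynomial size, and we ask whether any method can compute it in polynomial time.

Throughout, domains are bounded, intervals are closed, and finite endpoints are integers written in binary. We prove the following.
\begin{enumerate}
\item Deciding whether the loose path closure is nonempty is NP-complete, even with convex domains and at most two intervals per constraint. It is NP-hard even to distinguish consistent networks from networks that the filter refutes (Theorem \ref{main}).
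\item The same holds for the scheduling TCSPs of \cite{Isli} once minimal and maximal time lags are allowed (Theorem \ref{sched}).
\item There are networks with five variables and at most eight intervals per constraint on which both filters need exponentially many steps, whatever their order (Theorem \ref{slow}).
\item With five variables and an unrestricted number of intervals, deciding whether the loose path closure keeps part of every interval is NP-complete (Theorem \ref{five}). The minimal network of such a TCSP is computable in polynomial time. So here, unless $\mathrm{P}=\mathrm{NP}$, filtering is harder than solving.
\item Computing the loose arc closure is polynomial-time Turing equivalent to solving mean-payoff games. With convex domains, which include the networks of items 1 and 2, it is strongly polynomial (Theorem \ref{arc}).
\end{enumerate}
Recent preprints give polynomial-time algorithms for mean-payoff games \cite{LXF,Explicit}. With them, item 5 makes loose arc-consistency polynomial on all the networks considered here. None of our theorems depends on these preprints.

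\subsection{Relevance to Artificial Intelligence}
For discrete CSPs with listed domains, arc- and path-consistency differ in cost by a polynomial factor. Our results show that their loose temporal versions lie on opposite sides of the boundary between P and NP-hardness, already on one class of scheduling problems. They also show that fragmentation is not the only obstacle to temporal path-consistency: the hardness persists when no constraint ever has more than two intervals.

\subsection{Outline of the paper}
Section \ref{motivation} motivates the question and Section \ref{background} gives the definitions. Section \ref{systems} constructs hard systems of monotone inequalities. Sections \ref{two} and \ref{fivesec} simulate them by loose path-consistency, first with few intervals and then with few variables. Section \ref{arcsec} treats loose arc-consistency. Section \ref{related} discusses related work, and Section \ref{summary} concludes.

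\section{Main motivation}\label{motivation}
A filter runs at every node of a search tree, so its cost matters as much as its strength. The loose filters performed best in the experiments of \cite{SD} and \cite{Isli}. In the latter, a job shop scheduler ran about 350 times faster on the instance ft06 with lbdAC-3 than with lPC-2.

The analysis in \cite{Isli} bounds the number of propagation steps in terms of the numerical range of the network, which is exponential in the input length. For convex networks this dependence can be avoided, since shortest paths algorithms reach the same fixpoints. One would like a similar shortcut for the disjunctive networks met during search. We give one for loose arc-consistency, and show that none exists for loose path-consistency unless $\mathrm{P}=\mathrm{NP}$. These are worst-case results involving large numbers, and they are not meant to explain the timings on ft06.

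\section{Temporal Constraint Satisfaction Problems}\label{background}
\begin{definition}[network]
A TCSP, or network, $P$ has real variables $X_0,\ldots,X_n$, also called points, and a constraint $X_j-X_i\in P_{ij}$ for all $i\neq j$, with $P_{ji}=-P_{ij}$. Each entry $P_{ij}$ is a finite union of closed intervals with ends in $\Z\cup\{\pm\infty\}$. Its maximal intervals are its \emph{pieces}. Unspecified entries equal $\R$. The entries $P_{0i}$ are the \emph{domains}, and they are required to be bounded. The network is consistent if it has a solution.
\end{definition}
We write $S+T$ for the composition $\{s+t:s\in S,\ t\in T\}$, and $cc(S)$ for the convex closure of $S$.

\begin{definition}[loose steps \cite{SD,Isli}]
The loose intersection $T\vartriangleleft S$ is the union of the sets $cc(I\cap S)$ over the pieces $I$ of $T$. For distinct $i,k,j$, the \emph{step} $(i,k,j)$ performs
\[
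P_{ij}:=P_{ij}\vartriangleleft(P_{ik}+P_{kj}),\qquad P_{ji}:=-P_{ij}.
\]
It is an \emph{arc step} if $i=0$. A network is \emph{stable} if no step changes it, and \emph{arc-stable} if no arc step changes it.
\end{definition}
The set $P_{ik}+P_{kj}$ is closed. Hence, for bounded $P_{ij}$, we have the following \emph{support rule}: the step $(i,k,j)$ changes nothing if and only if both ends of every piece of $P_{ij}$ lie in $P_{ik}+P_{kj}$.

\begin{definition}[loose refinement]
A network $Q$ on the same variables is a loose refinement of $P$ if, for all $i\ne j$, we have $Q_{ij}\subseteq P_{ij}$ and $Q_{ij}\cap I$ is an interval or empty for each piece $I$ of $P_{ij}$.
\end{definition}

\begin{lemma}\label{closure}
Let the domains of $P$ lie in $[-R,R]$. Then $P$ has a greatest stable loose refinement $\LP(P)$. It has the same solutions as $P$, its entries lie in $[-2R,2R]$, and every sequence of steps that leads from $P$ to a stable network leads to $\LP(P)$.

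Likewise, among the loose refinements that change only domains there is a greatest arc-stable one, $\LA(P)$. It has the same solutions as $P$, and it is the only arc-stable network that arc steps can reach from $P$.
\end{lemma}
\pf Steps preserve solutions and integrality of ends, and map loose refinements to loose refinements. After the steps $(i,0,j)$, all entries lie in $[-2R,2R]$. From then on, each step that changes the network removes one of finitely many integers from an entry. So a stable network can be reached.

On a loose refinement $Q$, a step replaces $Q_{ij}\cap I$ with $cc(Q_{ij}\cap I\cap(Q_{ik}+Q_{kj}))$ for each piece $I$ of $P_{ij}$. This is monotone in $Q$. By induction, each stable loose refinement is contained in every network reachable from $P$. This proves the first part. The argument for arc steps is the same, with the domains bounded from the start. \cqfd

We call $\LP(P)$ the \emph{loose path closure} and $\LA(P)$ the \emph{loose arc closure}. A filter \emph{refutes} $P$ if its closure has an empty entry. Otherwise $P$ \emph{survives} it.

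\begin{remark}
The revision procedures of \cite{Isli} also empty an entry whose bounds cross a threshold, path-lb, computed from the convex closure of the input. We omit this test. Lemma \ref{closure} does not need it, and it can reject consistent disjunctive networks. For example, take $P_{01}=[0,10]$, $P_{02}=\{0\}$ and $P_{21}=(-\infty,-5]\cup[5,+\infty)$. The threshold is $0$, and the test discards the revised domain $[5,10]$.
\end{remark}

\section{Monotone systems}\label{systems}
By the support rule, the upper end of a piece in a stable network is at most a maximum of sums of other upper ends. We first show that inequalities of this kind can express periodic conditions.

\begin{definition}[monotone system]
A monotone system with bound $W\geq1$ has finitely many integer variables $x$, each with a nonempty range $[a_x,b_x]\subseteq[-W,W]$, and finitely many inequalities
\[
z\leq x+y\qquad\mbox{or}\qquad z\leq\max(x,y),
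\]
each on three distinct variables. The numbers $W,a_x,b_x$ are integers. Constants are represented by variables with singleton ranges.
\end{definition}

For $c>0$, the \emph{fold} by $c$ is the map
\[
(p,q)\longmapsto(\min(p,q)+c,\ \max(p,q)-c).
\]
Both of its components are nondecreasing in $p$ and in $q$.

\begin{lemma}\label{fold}
Let $b\geq1$ and $L\geq0$ be integers, and let $|p-q|\leq 2^{L+2}b$. Apply to $(p,q)$ the folds by $2^Lb,2^{L-1}b,\ldots,b$, in this order. The result $(p',q')$ satisfies
\[
2\min(p',q')=p+q-2b+\dist(p-q,\,4b\Z).
\]
\end{lemma}
\pf The fold by $c$ preserves the sum of the pair and replaces its gap $g=|p-q|$ with $|g-2c|$. If $g\leq4c$, the new gap is at most $2c$. By induction, the gap before the last fold lies in $[0,4b]$.

In each earlier fold, $2c$ is a multiple of $4b$, so the distance from the gap to $4b\Z$ does not change. The last fold turns $g\in[0,4b]$ into $|g-2b|=2b-\dist(g,4b\Z)$. Finally, twice the minimum of a pair is its sum minus its gap. \cqfd

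\begin{lemma}\label{hard}
Deciding whether a monotone system has a solution is NP-hard.
\end{lemma}
\pf We reduce from Simultaneous Incongruences, which is NP-complete (\cite{SM}; \cite[problem AN2]{GJ}). The input is a list of pairs of integers $(a,b)$ with $0\leq a<b$. The question is whether some integer $t$ satisfies $t\not\equiv a\pmod b$ for all of them. Let $\Pi$ be the product of the moduli. If $t$ exists, it can be taken in $[0,\Pi]$. Put $L=\lceil\log_2\Pi\rceil$ and $W=9\Pi^2$.

Take a variable $x$ with range $[0,4\Pi]$. For each pair $(a,b)$, let $p_0$ be $x$, let $q_0$ be the constant $4a$, and put $c_e=2^{L-e}b$ and $\gamma=b-2a-2$. Using fresh variables with range $[-W,W]$, impose for $e=0,\ldots,L$
\[
p_{e+1}\leq p_e+c_e,\quad p_{e+1}\leq q_e+c_e,\quad
r_e\leq\max(p_e,q_e),\quad q_{e+1}\leq r_e+(-c_e).
\]
Require each of two further variables $y,y'$ to be at most $p_{L+1}+\gamma$ and at most $q_{L+1}+\gamma$. Finally, impose $x\leq y+y'$.

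Fix $x$ and leave out this last inequality. By monotonicity, the greatest permitted values of the auxiliary variables are obtained by carrying out the folds exactly. These values are integers of absolute value at most $4\Pi+4\Pi^2+\Pi\leq W$, so they respect the ranges. Since $|x-4a|\leq4\Pi\leq2^{L+2}b$, Lemma \ref{fold} shows that they give
\[
y+y'=x+\dist(x-4a,\,4b\Z)-4.
\]
So the system is solvable if and only if some integer $x\in[0,4\Pi]$ satisfies $\dist(x/4-a,b\Z)\geq1$ for all pairs. Given $t$, take $x=4t$. Given $x$, take $t=\lfloor x/4\rfloor$, which is at distance less than $1$ from $x/4$. \cqfd

\section{Loose path-consistency is NP-complete}\label{two}
We represent a variable of a monotone system by the greatest allowed difference between two points. A triangle adds two such differences only when they share a point. We therefore need to move a pair of points rigidly by an unknown amount, in a way that the filter can follow. This is done one binary digit at a time.

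\subsection{Two gadgets}
Fix $W\geq1$ and put $J=[-W,W]$. For points $U,V$ of a network $Q$, we write $Q_{UV}$ for the constraint on $V-U$, and $u(U,V)=\max Q_{UV}$.

The \emph{max gadget} has five points $O,X,Y,Z,M$. It requires $X-O$, $Y-O$ and $Z-O$ to lie in $J$, and it has the constraints
\[
\begin{array}{ll}
M-O\in J\cup[4W,6W],&\quad M-Z\in\{0,5W\},\\
M-X\in[-2W,0]\cup[3W,7W],&\quad M-Y\in[-2W,5W].
\end{array}
\]

\begin{lemma}\label{maxg}
\begin{enumerate}
\item If $x,y,z\in J$ and $z\leq\max(x,y)$, then $(O,X,Y,Z)=(0,x,y,z)$ extends to a solution of the gadget.
\item Let $Q$ be a loose refinement of a network containing the gadget. If $Q$ has no empty entry and is unchanged by the steps $(O,\cdot,\cdot)$, then $u(O,Z)\leq\max(u(O,X),u(O,Y))$.
\end{enumerate}
\end{lemma}
\pf For the first part, take $M=z$ if $z\leq x$, and $M=z+5W$ otherwise.

For the second, the support rule gives $u(O,Z)=\mu-\delta$ with $\mu\in Q_{OM}$ and $\delta\in\{0,5W\}$.
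\begin{enumerate}
\item Case 1: $\delta=5W$. The support rule through $Y$ gives $\mu\leq u(O,M)\leq u(O,Y)+5W$. So $u(O,Z)\leq u(O,Y)$.
\item Case 2: $\delta=0$. Then $\mu\in J$. Let $\mu^*$ be the upper end of the piece $Q_{OM}\cap J$. The support rule gives $\mu^*=\alpha+\beta$ with $\alpha\in Q_{OX}\subseteq J$ and $\beta\in Q_{XM}$. Here $\beta\leq2W$, which forces $\beta\leq0$. So $u(O,Z)\leq\mu^*\leq u(O,X)$. \cqfd
\end{enumerate}

For an integer $s$ with $|s|\geq4W$, the \emph{shift gadget} has four points $A,B,A',B'$ and the constraints
\[
\begin{array}{c}
B-A\in J,\qquad B'-A'\in J,\qquad B'-A\in J\cup(s+J),\\
A'-A\in\{0,s\},\qquad B'-B\in\{0,s\}.
\end{array}
\]
If $B-A\in J$, then translating $(A,B)$ by $0$ or by $s$ gives a pair $(A',B')$ that satisfies the gadget.

\begin{lemma}\label{shiftg}
Let $Q$ be a stable loose refinement, with no empty entry, of a network containing the shift gadget. Then $u(A',B')\leq u(A,B)$.
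\end{lemma}
\pf The support rule gives $u(A',B')=\mu-\delta$ with $\mu\in Q_{AB'}$ and $\delta\in\{0,s\}$. Since $u(A',B')\in J$, we have $\mu\in\delta+J$. The intervals $J$ and $s+J$ are disjoint, so $Q_{AB'}\cap(\delta+J)$ is a piece. Let $\mu^*$ be its upper end.

The support rule gives $\mu^*=\alpha+\delta'$ with $\alpha\in Q_{AB}\subseteq J$ and $\delta'\in\{0,s\}$. Then $\mu^*$ lies in both $\delta+J$ and $\delta'+J$, so $\delta'=\delta$. Therefore $u(A',B')\leq\mu^*-\delta=\alpha\leq u(A,B)$. \cqfd

\subsection{The reduction}
\begin{theorem}\label{main}
Deciding whether a network survives loose path-consistency is NP-complete. Moreover, for networks with convex domains and at most two pieces per entry, it is NP-hard to distinguish consistent networks from networks refuted by loose path-consistency.
\end{theorem}
\pf By Lemma \ref{closure}, a network survives if and only if it has a stable loose refinement with nonempty entries inside $[-2R,2R]$. Such a refinement has polynomial size and can be checked in polynomial time. So the problem is in NP.

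Now take a monotone system with bound $W$, and let $\ell=\lfloor\log_2 2W\rfloor$. Let $s_1,\ldots,s_m$ be the list consisting of $4W$, the numbers $5W+2^e$ for $0\leq e\leq\ell$, and $\ell+2$ copies of $-5W$. Every integer $x\in J$ is the sum of a sublist. Indeed, if $x+W=\sum_{e\in E}2^e$, then
\begin{equation}\label{subset}
x=4W+\sum_{e\in E}(5W+2^e)-(|E|+1)\,5W.
\end{equation}

The network $P$ has a reference point $T\neq X_0$. For each variable $x$ of the system it has a point $T_x$, with $T_x-T\in[a_x,b_x]$. To \emph{tie} two points is to constrain their difference to $\{0\}$. Each gadget below is built on fresh points.
\begin{enumerate}
\item For $z\leq\max(x,y)$, add a max gadget and tie $O,X,Y,Z$ to $T,T_x,T_y,T_z$ respectively.
\item For $z\leq x+y$, add shift gadgets $(A_r,B_r,A'_r,B'_r)$ with parameters $s_r$, for $r=1,\ldots,m$. Tie $A_1$ to $T$ and $B_1$ to $T_y$. For $r<m$, tie $A_{r+1}$ to $A'_r$ and $B_{r+1}$ to $B'_r$. Tie $A'_m$ to $T_x$, and impose $T_z-B'_m\leq0$.
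\end{enumerate}
Give every point other than $X_0$ the domain $[-R,R]$, where $R=6W+\sum_r|s_r|$. No pair of points receives two constraints. The construction takes polynomial time and has the required form.

Suppose that the system has a solution. Put $T=X_0=0$ and $T_x=x$. The max gadgets can be satisfied by Lemma \ref{maxg}. For $z\leq x+y$, start from the pair $(0,y)$ and translate it by the shifts chosen in (\ref{subset}), and by $0$ in the other gadgets. The final pair is $(x,x+y)$, as required. All values lie in $[-R,R]$, so $P$ is consistent.

Conversely, suppose that $\LP(P)$ has no empty entry, and compute $u$ in $\LP(P)$. The support rule gives the triangle inequality $u(U,V)\leq u(U,K)+u(K,V)$. In particular, tied points are interchangeable as arguments of $u$. Put $\xi_x=u(T,T_x)$, an integer in $[a_x,b_x]$. Lemma \ref{maxg} shows that $\xi$ satisfies the max inequalities. For $z\leq x+y$, repeated use of Lemma \ref{shiftg} gives $u(A'_m,B'_m)\leq u(A_1,B_1)=\xi_y$. Hence
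\[
\xi_z\leq u(T,A'_m)+u(A'_m,B'_m)+u(B'_m,T_z)\leq\xi_x+\xi_y.
\]
So the system is solvable. Thus $P$ is consistent if the system is solvable, and refuted otherwise. Lemma \ref{hard} completes the proof. \cqfd

A filter is \emph{sound} if it never refutes a consistent network.

\begin{corollary}\label{nofilter}
Unless $\mathrm{P}=\mathrm{NP}$, no sound polynomial-time filter refutes all the networks refuted by loose path-consistency, even among networks with convex domains and at most two pieces per entry. \cqfd
\end{corollary}

\subsection{Scheduling with time lags}
In a scheduling TCSP \cite{Isli}, each point $U\neq X_0$ is the start of a task with duration $d_U>0$. Its domain is a window in $[0,+\infty)$, bounded in our setting. Selected pairs of tasks have a precedence constraint $V-U\geq d_U$ or a disjunctive constraint
\[
V-U\in(-\infty,-d_V]\cup[d_U,+\infty).
\]
A \emph{scheduling TCSP with time lags} may also have arbitrary convex constraints between starting times.

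\begin{theorem}\label{sched}
Theorem \ref{main} and Corollary \ref{nofilter} hold for scheduling TCSPs with time lags.
\end{theorem}
\pf Take the network $P$ built above. Each two-piece constraint has the form $V-U\in[a,b]\cup[c,d]$ with $b<c$. We call $(b,c)$ its hole. We first choose durations so that each hole has length $d_U+d_V$. These constraints occur only inside gadgets, and distinct gadgets share no point.
\begin{enumerate}
\item In a max gadget they form a star with centre $M$ and leaves $O,X,Z$. The holes have lengths $3W,3W,5W$. Give $M,O,X,Z$ the durations $1$, $3W-1$, $3W-1$, $5W-1$.
\item In a shift gadget they form the path $B,B',A,A'$. The holes have lengths $|s|$, $|s|-2W$, $|s|$. Give these four points the durations $2W+1$, $|s|-2W-1$, $1$, $|s|-1$.
\end{enumerate}
All these durations are positive. Every other task gets duration $1$.

Adding an integer offset to each point preserves consistency and commutes with the steps. The two-piece constraints form a forest, so the offsets can be chosen to turn every hole into $(-d_V,d_U)$. A further common offset on all points except $X_0$ makes the domains nonnegative. Call the result $P'$.

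Finally, replace each constraint $V-U\in[a,-d_V]\cup[d_U,d]$ of $P'$ with the disjunctive constraint on $U$ and $V$. Add a fresh task $K$, tied to $U$ and with the same domain, and impose $V-K\in[a,d]$. The result $P''$ is a scheduling TCSP with time lags, and solutions of $P'$ extend to it.

The step $(U,K,V)$ restores the original constraint on $U$ and $V$. So $\LP(P'')$, restricted to the old points, is a stable loose refinement of $P'$. By Lemma \ref{closure}, if $P'$ is refuted then so is $P''$. \cqfd

\section{Networks with five variables}\label{fivesec}
A five-variable TCSP with at most $k$ pieces per entry is a union of at most $k^{10}$ convex networks. Its consistency and its minimal network are therefore computable in polynomial time \cite{DMP}. We show that the loose path closure is nevertheless hard to compute.

\subsection{Labelled networks}
Give each variable $X_i$, including $X_0$, a finite set of \emph{labels}, these sets being disjoint. Take a graph on the labels in which every edge joins labels of different variables. Give each edge an interval $I(s,t)=-I(t,s)\subseteq[-N,N]$ with integer ends. Number all labels $1,2,\ldots$, and put $h(s)=(3N+1)2^\nu$ for the label $s$ with number $\nu$. The \emph{labelled network} has the entries
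\[
P_{ij}=\bigcup\bigl(h(t)-h(s)+I(s,t)\bigr),
\]
where the union is over the edges from a label $s$ of $X_i$ to a label $t$ of $X_j$. Its size is polynomial in the number of labels and in $\log N$.

\begin{lemma}\label{labels}
The pieces of $P_{ij}$ correspond one-to-one to these edges. In every loose refinement, the step $(i,k,j)$ replaces $I(s,t)$ with
\[
cc\Bigl(I(s,t)\cap\bigcup_r\bigl(I(s,r)+I(r,t)\bigr)\Bigr),
\]
where $r$ ranges over the labels of $X_k$ adjacent to both $s$ and $t$.
\end{lemma}
\pf By uniqueness of binary expansions, different edges between $X_i$ and $X_j$ have different offsets $h(t)-h(s)$. These offsets are multiples of $3N+1$, so the translated intervals are disjoint.

Suppose that the piece $(s,t)$ of $P_{ij}$ meets the sum of the pieces $(s',r)$ of $P_{ik}$ and $(r',t')$ of $P_{kj}$. Then $h(t)+h(s')+h(r')$ and $h(t')+h(s)+h(r)$ differ by at most $3N$, so they are equal. Each sum involves one label from each of three variables. Uniqueness of binary expansions gives $s=s'$, $t=t'$ and $r=r'$. \cqfd

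\subsection{Exponentially many steps in every order}
\begin{theorem}\label{slow}
For every integer $W\geq1$ there is a network with five variables, at most eight pieces per entry and ends of magnitude $O(W)$, such that both loose filters refute it, but no sequence of at most $W$ steps empties an entry.
\end{theorem}
\pf The variable $X_0$ has one label $o$. For $1\leq i\leq4$, the labels of $X_i$ are the pairs $(i,a)$ with $a\in\{1,2,3,4\}\setminus\{i\}$. The label $(i,a)$ expresses that $X_a$ has a larger value than $X_i$, offsets aside. Put $N=W$ and $I(o,(i,a))=[0,W]$. For $i\neq j$, put
\[
I((i,a),(j,b))=
\begin{cases}
[1,W]&\mbox{if }a=j,\ b\neq i,\\
[-W,-1]&\mbox{if }a\neq j,\ b=i,\\
[-W,W]&\mbox{if }a\neq j,\ b\neq i,
\end{cases}
\]
with no edge if $a=j$ and $b=i$. There are $13$ labels, so all ends are $O(W)$.

Suppose that one of the two closures has no empty entry. Choose $(i,a)$ so that the upper end of $I(o,(i,a))$ in this closure is greatest. By Lemma \ref{labels} for the step $(0,a,i)$, some label of $X_a$ has an upper end greater by at least $1$. This is a contradiction, so both filters refute the network.

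For the lower bound, define a \emph{state} of $X_i$ to be a label $(i,a)$ together with an integer value $x\geq0$. States $(i,a,x)$ and $(j,b,y)$, with $i\neq j$, are \emph{compatible} if $a=j$ implies $y>x$ and $b=i$ implies $x>y$. We claim that after $t\leq W$ steps the following holds for all states with values at most $W-t$:
\begin{enumerate}
\item $x\in I(o,(i,a))$ for every state $(i,a,x)$;
\item $y-x\in I((i,a),(j,b))$ for all compatible states $(i,a,x)$ and $(j,b,y)$.
\end{enumerate}
This is clear for $t=0$. Assume it for some $t<W$. Take one state, or two compatible states, with values at most $W-t-1$, and let $X_k$, $k\geq1$, be another variable. Some index $m\in\{1,2,3,4\}$ differs from $k$ and from the indices of the variables of the given states. The state $(k,m,W-t)$ is compatible with each given state, so it provides the required support through $X_k$. Support through $X_0$ follows from the first property. So the claim holds after step $t+1$.

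States of value $0$ now show that all entries are nonempty after at most $W$ steps. \cqfd

The network has $O(\log W)$ bits. The proof provides supports through all variables simultaneously, so the lower bound also holds if one step revises every triangle, even with exact intersection.

\subsection{Hardness of the closure}
\begin{theorem}\label{five}
For networks $P$ with five variables, deciding whether $\LP(P)$ meets every piece of $P$ is NP-complete.
\end{theorem}
\pf Membership in NP follows from Lemma \ref{closure} as before. For hardness, take a monotone system with bound $W$, and add a fresh constant $0$.

We may assume that each variable is the left-hand side of at most two inequalities. If $z$ has more, add a variable $z'$ with the same range, transfer all but one of these inequalities to $z'$, add $z\leq z'+0$, and repeat. We regard each right-hand side as a maximum of \emph{terms}: $x+y$ has one term, and $\max(x,y)$ has the two terms $x+0$ and $y+0$.

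We build a labelled network on $X_0,\ldots,X_4$ with $N=2W$.

\emph{The core.} For each system variable $x$, take a label $s_x$ of $X_0$ and a label $t_x$ of $X_1$, with $I(s_x,t_x)=[a_x,b_x]$. Give the inequalities with left-hand side $z$ different indices $k\in\{3,4\}$. For each term $x+y$ of the inequality with index $k$, take five new labels: $r$ of $X_k$, $v$ and $v'$ of $X_{7-k}$, and $w$ and $w'$ of $X_2$. Add the edges of the following nine triangles.
\[
\begin{array}{|c||c|c|c|c|}\hline
\mbox{row}&\mbox{edge}&\mbox{middle}&\mbox{first part}&\mbox{second part}\\ \hline\hline
1&(s_z,t_z)&r&(s_z,r)&(r,t_z)\\ \hline
2&(s_z,r)&v&(s_z,v)^*&(v,r)\\
3&(v,r)&w&(v,w)&(w,r)^*\\
4&(v,w)&s_x&(v,s_x)^*&(s_x,w)\\
5&(s_x,w)&t_x&(s_x,t_x)&(t_x,w)^*\\ \hline
6&(r,t_z)&v'&(r,v')&(v',t_z)^*\\
7&(r,v')&w'&(r,w')^*&(w',v')\\
8&(w',v')&t_y&(w',t_y)&(t_y,v')^*\\
9&(w',t_y)&s_y&(w',s_y)^*&(s_y,t_y)\\ \hline
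\end{array}
\]
The starred edges get the interval $[-2W,0]$ in the direction shown. In the column ``edge'', rows 2--5 contain the \emph{copies of $x$} and rows 6--9 the \emph{copies of $y$}. Copies get the interval $[-W,W]$. Since $z\neq x,y$, these sixteen new edges are distinct.

Call an edge \emph{active at $X_j$} if it occurs in the column ``edge'' with a middle belonging to $X_j$. We need the following property:
\begin{quote}
$(\ast)$ If an edge is active at $X_j$, the common neighbours of its ends in $X_j$ are exactly its listed middles in $X_j$.
\end{quote}
Row 1 satisfies $(\ast)$ because no label $v$ has a neighbour in $X_1$ and no label $v'$ has one in $X_0$. The same fact settles rows 2 and 6, since the neighbours of $r$ in $X_{7-k}$ are $v$ and $v'$. For rows 3 and 7, each of $v,v'$ has only one neighbour in $X_2$. For the other rows, each of $w,w'$ has only one neighbour in $X_0$ and one in $X_1$.

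\emph{The padding.} Consider a core edge $(p,q)$ and a variable $X_j$ that owns neither end and at which the edge is not active. Add a new label $f$ of $X_j$, adjacent to $p$ and $q$. Complete $(p,f)$ to a five-clique using three new labels, one for each remaining variable, and do the same separately for $(f,q)$. All these padding edges get the interval $[-2W,2W]$.

The only new labels with two core neighbours are the labels $f$, so $(\ast)$ still holds. Each padding edge lies in a five-clique of padding edges, so it is supported through every other variable. Whatever subinterval a core edge carries, it is supported through each variable at which it is not active.

\emph{Correctness.} Suppose that $\LP(P)$ meets every piece. Let $\xi_x$ be the upper end of $I(s_x,t_x)$ in $\LP(P)$. Starred edges have upper ends at most $0$. By Lemma \ref{labels} and $(\ast)$, rows 5, 4, 3 and 2 show in turn that the copies of $x$ have upper ends at most $\xi_x$. Rows 9, 8, 7 and 6 do the same for $y$. Row 1 then gives $\xi_z\leq\xi_x+\xi_y$ for some term of each inequality. So $\xi$ solves the system.

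Conversely, let $\xi$ be a solution. Shrink each $I(s_x,t_x)$ to $\{\xi_x\}$ and each copy of $x$ to $[-W,\xi_x]$. Leave all other edges unchanged. In rows 2--5, the sum of the two parts contains $[\xi_x-2W,\xi_x]$, which contains $[-W,\xi_x]$. Rows 6--9 are symmetric. In row 1 the sum is $[-2W,\xi_x+\xi_y]$, which contains $\xi_z$ for some term of each inequality. The padding provides all other supports. So this loose refinement is stable and meets every piece, and $\LP(P)$ contains it.

Lemma \ref{hard} completes the proof. \cqfd

\section{Loose arc-consistency and mean-payoff games}\label{arcsec}
In an arc step, one of the two summands is an input constraint that never changes. Arc steps therefore cannot add two unknown bounds, and this makes their fixpoint easier to compute.

We use the known result that each of the following problems is polynomial-time Turing equivalent to deciding the winner of a mean-payoff game with weights in binary.
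\begin{enumerate}
\item \emph{Max-atoms} \cite{MSS,BNR,AM}. Decide whether finitely many inequalities $z\leq\max(x,y)+c$, with integer constants $c$, have an integer solution.
\item \emph{Minimum credits in energy games} \cite{BFLMS,BCDGR}. The input is a digraph without sinks, with integer edge weights $\omega$, whose vertices are existential or universal. Compute the least function $e$ with values in $\mathbb{N}\cup\{\infty\}$ such that $e(v)\geq e(v')-\omega(v,v')$ holds for some successor $v'$ of each existential $v$, and for all successors $v'$ of each universal $v$.
\end{enumerate}

A \emph{max-system} has unknowns $u_p\in\Z\cup\{-\infty\}$, integer caps $u_p\leq b_p$, and inequalities $u_p\leq\max_{(q,c)\in F}(u_q+c)$, where $\max\emptyset=-\infty$.

Its greatest solution is obtained from the second problem. Take a universal vertex for each unknown, with a loop of weight $0$. Take an existential vertex for each inequality, with a loop of weight $-1$. Give it an incoming edge of weight $0$ from $p$ and, for each $(q,c)\in F$, an edge of weight $b_q+c-b_p$ to $q$. Under the substitution $u_p=b_p-e(p)$, the credit conditions express exactly the max-system.

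\subsection{The algorithm}
For each piece $p$ of an input domain, we maintain an interval $D(p)\subseteq p$, possibly empty. Initially $D(p)=p$.

Call $X_j$ and $X_k$ \emph{neighbours} if $j,k\geq1$, $j\neq k$ and $P_{kj}\neq\R$. A \emph{triple} $(p,q,c)$ consists of a piece $p$ of $P_{0j}$, a piece $q$ of $P_{0k}$ and a piece $c$ of $P_{kj}$, for neighbours $X_j,X_k$. We write $c^-$ and $c^+$ for the ends of $c$. The triple is \emph{live} if $D(p)$ meets $D(q)+c$. Repeat the following round.
\begin{enumerate}
\item Let $E$ be the set of live triples.
\item Form a max-system with an unknown $u_p\leq\max D(p)$ for each nonempty $D(p)$. For each such $p$ and each neighbour $X_k$ of its variable, impose
\begin{equation}\label{upper}
u_p\leq\max\{u_q+c^+:(p,q,c)\in E,\ q\mbox{ a piece of }P_{0k}\}.
\end{equation}
Omit this inequality if one of these $c^+$ is infinite. Compute the greatest solution $u$.
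\item Symmetrically, compute the least $l$ with $l_p\geq\min D(p)$ and $l_p\geq\min\{l_q+c^-\}$, over the same sets of triples.
\item Replace each nonempty $D(p)$ with $[l_p,u_p]$, which is empty if $l_p>u_p$.
\item If a domain is empty, report a refutation. Otherwise, if all triples of $E$ are still live, return $D$.
\end{enumerate}

\subsection{Correctness and complexity}
\begin{theorem}\label{arc}
\begin{enumerate}
\item The algorithm computes $\LA(P)$, or correctly reports a refutation, in polynomial time with an oracle for mean-payoff games.
\item If the domains of $P$ are convex, it runs in strongly polynomial time without an oracle.
\item Solving mean-payoff games reduces in polynomial time to deciding whether a network survives loose arc-consistency, even with at most two pieces per entry.
\end{enumerate}
\end{theorem}
\pf \emph{Part 1.} Let $D^*(p)$ be the part of $p$ left in $\LA(P)$. We show that $D^*\subseteq D$ is invariant. Let $u^*_p$ be the upper end of $D^*(p)$, or $-\infty$ if this set is empty. If it is nonempty, then for each neighbour the support rule gives a triple with $u^*_p\in D^*(q)+c$. This triple is live for $D$, so it belongs to $E$. Thus $u^*$ solves the max-system, and $u^*\leq u$. Lower ends are symmetric. This proves the invariant, and shows that a reported refutation is correct.

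Suppose that the algorithm returns $D$. Take a nonempty $D(p)$ and a neighbour $X_k$. Some triple of $E$ through $X_k$ satisfies $u_p\leq u_q+c^+$, either by (\ref{upper}) or because $c^+$ is infinite and $D(q)$ is nonempty. This triple is still live, so $u_p\geq l_q+c^-$. Hence $u_p\in D(q)+c$. In the same way $l_p$ is supported through $X_k$. Arc steps between non-neighbours change nothing, since all domains are nonempty. So $D$ is arc-stable, and Lemma \ref{closure} gives $D=D^*$.

Intervals only shrink, so a dead triple stays dead. Every round except the last kills a triple, and there are polynomially many triples. The ends of the intervals $D(p)$ remain integers within the input domains.

\emph{Part 2.} With convex domains, only one $q$ occurs in (\ref{upper}). Either the maximum is empty, which gives a refutation, or (\ref{upper}) is a single difference inequality. The Bellman--Ford algorithm then finds the greatest solution or a negative circuit. A negative circuit forces some $u_p=-\infty$, which also gives a refutation. If the constraints between neighbours have $\kappa$ pieces in total, each pair counted once, there are at most $2\kappa+1$ rounds. Each needs two runs of Bellman--Ford and $O(\kappa+n)$ other operations.

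\emph{Part 3.} Using fresh variables, rewrite a set of max-atoms as inequalities $z\leq x+c$ and $z\leq\max(x,y)$, each on distinct variables. Let $W$ be one plus the sum of the absolute values of the constants. If there is a solution, fix an argument attaining each maximum. This leaves a feasible system of difference inequalities, so shortest paths give an integer solution in $J=[-W,W]$.

Take one point with domain $J$ for each variable. Write $z\leq x+c$ as a convex constraint, intersecting constraints on the same pair. For $z\leq\max(x,y)$, add a max gadget with $O=X_0$, the existing points as $X,Y,Z$, and a fresh point $M$.

If the inequalities are solvable, the network is consistent by Lemma \ref{maxg}, so it survives. If it survives, the upper ends of the domains in $\LA(P)$ solve the inequalities, by the support rule and Lemma \ref{maxg}. \cqfd

\begin{corollary}
For scheduling TCSPs with time lags and bounded windows, the loose arc closure is computable in strongly polynomial time, whereas computing the loose path closure is NP-hard. \cqfd
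\end{corollary}

\begin{remark}
Using the mean-payoff algorithms of the preprints \cite{LXF,Explicit} as the oracle, Part 1 computes $\LA(P)$ in polynomial time for every network. By Theorem \ref{slow}, no ordering of the queue of lbdAC-3 does so.
\end{remark}

\section{Related work}\label{related}
\subsection{Path consistency}
Schwalb and Dechter \cite{SD} introduced loose intersection and used it in a polynomial approximation of path-consistency. Our results concern the operation iterated to stability, as defined in \cite{Isli}. They do not conflict with a polynomial bound for a procedure that stops earlier, for example when a pass deletes no interval. They show that such a procedure must miss some of the refutations available at the fixpoint.

The closest hardness result is due to Bordeaux, Katsirelos, Narodytska and Vardi \cite{BKNV}. They prove that the existence of a bounds propagation fixpoint is NP-complete for integer linear inequalities. Their proof relies on non-unit coefficients and on rounding, and they show that the problem is polynomial if either is removed. TCSP propagation has neither feature. Berkholz \cite{Berkholz} proves polynomial lower bounds for $k$-consistency on explicitly listed domains.

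Monotone systems with sums, minima and maxima were studied by Gawlitza and Seidl \cite{GS} for program analysis. Repeated folding, used in Lemma \ref{fold}, appears in the polyhedral approximations of Ben-Tal and Nemirovski \cite{BN} and in Telgarsky's sawtooth functions \cite{Telgarsky}. The network of Theorem \ref{slow} uses a relative of the relation $x>\min(y,z)$, for which Bodirsky and K\'ara \cite{BK} showed that local consistency is incomplete.

\subsection{Arc consistency}
Kong, Lee and Li \cite{KLL} treat arc-consistency for convex networks. Isli \cite{Isli} extends it to general TCSPs, with a pseudo-polynomial analysis. Comin and Rizzi \cite{CR} give polynomial algorithms for restricted disjunctive problems, including those with disjunctive domains and convex binary constraints.

The connection between explicit maximum constraints and games is known for AND/OR scheduling \cite{MSS} and hyper temporal networks \cite{CPR}, and propagation of such constraints is studied in \cite{BKNV}. Theorem \ref{arc} builds on this connection. It shows that the maxima already arise between the pieces of binary constraints, and that the interaction of lower and upper ends costs only polynomially many rounds.

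\section{Summary and future work}\label{summary}
For TCSPs with bounded domains, closed intervals and integer ends in binary, we have classified both loose filters. Survival under loose path-consistency is NP-complete with two intervals per constraint, and its closure is NP-hard to compute with five variables. Loose arc-consistency is equivalent to mean-payoff games, and is strongly polynomial with convex domains.

The hardness results need numbers in binary, since propagation is pseudo-polynomial. Theorem \ref{sched} also uses maximal time lags. We leave open the complexity of the loose path closure for job shops without time lags, and for networks with four variables.

\end{document}
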